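# Replicated Tree-based Retriever for Exact Recommendation beyond the ⌊d/2⌋ Barrier: Theory and Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based recommenders avoid scanning all items by running beam search on a tree index. Their cost is logarithmic only while the beam stays small, so it matters how wide the beam must be for exact retrieval. We study this question for $N$ items with inner-product preferences in a fixed dimension $d$. The best known index of size $N^{1+\sigma}$ has query time about $N^{1-(1+\sigma)/\lfloor d/2\rfloor}$, a bound from the early 1990s. We first prove that a balanced tree with one leaf per item and $N^{o(1)}$ bits per node needs beam size $N^{1-1/\lfloor d/2\rfloor-o(1)}$, however it is trained. We then construct a Replicated Tree-based Retriever (RTR), which stores each item at several leaves. For all sufficiently large $d$ and every $\sigma\in(0,1]$, RTR is built in time $O(N^{1+\sigma})$ and finds the exact best item for every user in time $O(N^{1-\sigma/d^{0.99}})$. It is deterministic and needs no margin, precision or distributional assumption. Hence the classical trade-off is not optimal, even in the order of its dependence on $d$. The same bounds hold for exact nearest neighbor search. Bichromatic closest pairs, diameters and Euclidean minimum spanning trees can be computed in time $O(N^{2-1/d^{0.99}})$, improving on $N^{2-\Theta(1/d)}$.

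## 1 Introduction

A recommender system must select a few items from a very large corpus within a short response time. Scoring every item is too slow, so retrieval relies on an index.

Tree-based models such as TDM [2] and JTM [3] place each item at one leaf of a balanced tree and descend it by beam search. Zhuo et al. [4] and Liu et al. [1] showed that this search is Bayes optimal when the node scores form a max-heap. The Deep Tree-based Retriever (DTR) of [1] trains the scores toward this property and learns the bijection between items and leaves. Its optimality analysis allows the scores to be arbitrary functions of the user. Real nodes have few parameters, so it remains to ask which trees support exact search with a small beam.

This question is unresolved even for inner products in fixed dimension $d$. With space $N^{1+\sigma}$, the best known query time is

$$N^{1-(1+\sigma)/\lfloor d/2\rfloor+o(1)} \tag{1}$$

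(see [8]–[10]). The term $\lfloor d/2\rfloor$ comes from the largest possible number of faces of a convex polytope. To our knowledge, the exponent in Eq. (1) has not been improved for real inputs.

We show that for fixed $\sigma$ the saving in the exponent can be polynomially larger than $1/d$. Our contributions are as follows:

- We prove that the bijective trees used in [1]–[3] cannot beat the exponent $1-1/\lfloor d/2\rfloor$ with any small node scorers or any training method (Theorem 1).
- We construct a tree of size $O(N^{1+\sigma})$ with query exponent $1-\frac{\sigma}{2}(d+1)^{-59/60}$ (Theorem 2). This is our main result, and it extends to top-$k$ retrieval.
- We obtain faster exact algorithms for four classical proximity problems (Corollary 2).
- We prove the structural fact behind the construction: a sparse incidence relation between points and halfspaces cannot expand too well (Theorem 3).

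The results are asymptotic. The dimension at which our bound overtakes Eq. (1) is astronomically large, and we claim no practical speedup.

## 2 Related Work

We review tree indexes in recommendation, then exact geometric search, and finally the theory used in our proofs.

### 2.1 Efficient Recommendation

TDM, JTM and DTR alternate between fitting node scores and reassigning items to leaves [1]–[3]. Forests [5] and overlapped clustering [6] store an item more than once and improve accuracy empirically. Khanna et al. [7] study how to learn partition trees for a given query distribution. Our guarantees hold for every corpus and every user.

### 2.2 Exact Search in Fixed Dimension

Eq. (1) comes from shallow partitions and shallow cuttings [8], [9]; see [10] for a survey. Agarwal et al. [11] compute bichromatic closest pairs and Euclidean minimum spanning trees in expected time $N^{2-2/(\lceil d/2\rceil+1)+o(1)}$. Erickson [12] and Afshani [13] prove lower bounds for halfspace queries in restricted models. Both lift a problem from dimension $\Theta(\sqrt d)$, which leaves a gap between savings of order $1/d$ and $1/\sqrt d$. We rule out the first possibility.

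### 2.3 Theoretical Work

#### 2.3.1 Expansion and Hashing

Expansion and hypercontractivity govern hashing methods for approximate search [15]–[17]. Andoni et al. [18] use duality to turn cuts for distributions into worst-case partitions, and our Proposition 1 follows that idea. Andoni et al. [20] build data structures from communication protocols under product distributions, extending the square-root protocol for disjointness of [28]. Restricting the description length of a data-dependent index, as in Theorem 1, follows [19].

#### 2.3.2 Low-rank Matrices

Forster's normalization [21], [22] detects correlations of order $1/r$ in sign patterns of rank $r$. Lovett [23] uses hyperplane rounding to obtain a $\sqrt r$ dependence for Boolean matrices of rank $r$. That argument needs entries of comparable size, whereas our inner products may span arbitrarily many scales. We handle this by combining both tools with a variant of Sinkhorn scaling [25] and with Lewis bases [24].

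## 3 Preliminaries

### 3.1 Problem Definition and Notation

A corpus is a set of $N$ vectors in $\mathbb R^d$, and user $u\in\mathbb R^d$ has preference $\langle u,y\rangle$ for item $y$. The task is to return the $k$ most preferred items. When interaction probabilities increase with preference, these are the Bayes optimal items in the sense of [1]. Ties are broken by an infinitesimal lexicographic perturbation of $u$, so we may assume that $u\ne0$ and that preferences are distinct. Running times refer to the real RAM.

We write $P[f]$ for the expectation of $f$ under a distribution $P$, and $D(P\|Q)$ for KL divergence. Logarithms are natural. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm. Throughout, $\sigma\in(0,1]$ and

$$r=d+1,\qquad q=r^{1/60},\qquad \varepsilon=q/r,\qquad p=1+\varepsilon,\qquad \kappa=\sigma\varepsilon/2 .$$

In Section 4 and its proofs, hidden constants may depend on $d$ and $\sigma$. In Section 5 and its proofs they are absolute, unless marked by a subscript.

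### 3.2 Tree-based Model

#### 3.2.1 Tree Index

A tree index is a rooted tree with an item at each leaf. Each internal node has a score computed from the user and stored parameters. The index is *bijective* if every item occurs at exactly one leaf.

#### 3.2.2 Top-k Retrieval Process

Beam search with beam size $w$ starts from the root. At each level it examines the children of the current beam. Leaves are added to a candidate set, and the $w$ internal children with the highest scores form the next beam, with ties broken by a fixed rule. The output is the $k$ most preferred distinct candidates. Retrieval is *exact* if these are the true top-$k$ items for every user.

## 4 Constructing Replicated Tree-based Retriever

We first show the limit of bijective trees (Subsection 4.1). We then give an overlapping assignment for one node (Subsection 4.2), apply it recursively (Subsection 4.3), and state the guarantees (Subsection 4.4). All proofs are in Appendix A.

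### 4.1 Suboptimality of Bijective Tree Indexes

Let $N$ be a power of two. An *$s$-bit bijective architecture* is a complete binary tree with $N$ leaves, $s\ge1$ parameter bits per node, and $N$ further shared bits. The scores on a level are arbitrary fixed functions of the user, the shared bits, and the parameters on that level and above. The parameters and the bijection may depend on the corpus in any way.

**Theorem 1.** *Let $d\ge4$. If an $s$-bit bijective architecture achieves exact top-1 retrieval with beam size $w$ for every corpus of $N$ items in $\mathbb R^d$, then*

$$w\ \ge\ \frac1{120}\Big(\frac N{4s}\Big)^{1-1/\lfloor d/2\rfloor}.$$

Changing the loss or the reassignment rule therefore cannot improve this exponent. We give up the bijection.

### 4.2 Overlapping Assignment

Let $V$ be a finite multiset in $\mathbb R^d$ with uniform distribution $\pi$. Let $\mathcal H$ consist of all $H\subseteq V$ that are cut out by an open halfspace and satisfy $\pi(H)\le\delta$.

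**Definition 1 (Branch).** A branch is a triple $(A,B,x)$ with $A\subseteq\mathcal H$, $B\subseteq V$ and $0<x\le\pi(B)$. Its cost for $H\in\mathcal H$ is

$$c(H)=\pi(B)\big(x^{\sigma}+\mathbf 1[H\in A]\,x^{-\kappa}\big).$$

A branch splits $B$ into about $\pi(B)/x$ pieces of relative size $x$, which are visited by the queries in $A$. The two terms of the cost account for the space and search time of these pieces.

**Proposition 1.** *There is an absolute constant $d_0$ such that every $d\ge d_0$ admits $\xi,\delta_0>0$ with the following property. Whenever $\delta\le\delta_0$, there is a finite list of branches such that:*

1. *for all $y\in H\in\mathcal H$, some branch has $H\in A$ and $y\in B$;*
2. *for every $H\in\mathcal H$, the total cost is at most $16\,\delta^{\xi}\log(4|\mathcal H||V|)$.*

The proof rests on Section 5.

### 4.3 Tree Index Construction

Fix large constants $t$ and $n_0$. A node holding a set $X$ of $n\le n_0$ items has those items as leaves. For $n>n_0$ we proceed as follows.

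1. Apply the partition theorem (Lemma 6) with class size $\lceil n/t\rceil$. This gives between $t/3$ and $t$ classes, each contained in a simplex.
2. Intersect each simplex with a large open simplex containing $X$ and take the closure. The resulting polytopes have at most $v=v(d)$ vertices each. List exactly $v$ vertices per class, with repetitions, and let $V$ be the multiset of all of them.
3. Choose one representative item from each class and attach it as a leaf.
4. Apply Proposition 1 to $V$ with $\delta=C_d\,t^{-1/d}$, for a suitable constant $C_d$.
5. For each branch $(A,B,x)$, let $X(B)$ be the union of the classes with a listed vertex in $B$. Split $X(B)$ into as few sets of size at most $xn$ as possible. Make each set a child and recurse.

For a user $u$, let $\tau$ be the largest preference among the representatives, and put

$$H(u)=\{y\in V:\langle u,y\rangle>\tau\}.$$

The root is *open*. A child created by $(A,B,x)$ is open if its parent is open and $H(u)\in A$. Open nodes have score $1$, and other internal nodes have score $0$. Given its parent's score, each score takes $O(1)$ inner products to compute.

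### 4.4 Theoretical Support

**Theorem 2.** *Let $d\ge d_0$, $\sigma\in(0,1]$ and $\kappa=\frac\sigma2(d+1)^{-59/60}$. For every corpus of $N$ items in $\mathbb R^d$, RTR has bounded branching and height $O(\log N)$. It is built deterministically in time and space $O(N^{1+\sigma})$. Beam search with beam size $\lceil2N^{1-\kappa}\rceil$ achieves exact top-1 retrieval in time $O(N^{1-\kappa})$.*

**Corollary 1.** *Under the same assumptions, for every $k\le N/2$ there is a tree index of size $O(N^{1+\sigma}\log N)$ that achieves exact top-$k$ retrieval with beam size and time $O(k^{\kappa}N^{1-\kappa}\log N)$.*

**Corollary 2.** *For all sufficiently large $d$, the following hold deterministically for $N$ points in $\mathbb R^d$:*

1. *For every $\sigma\in(0,1]$, exact Euclidean nearest and farthest neighbor queries take time $O(N^{1-\sigma/d^{0.99}})$ after $O(N^{1+\sigma})$ preprocessing.*
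2. *A bichromatic closest pair, the diameter, and a Euclidean minimum spanning tree can each be computed in time $O(N^{2-1/d^{0.99}})$.*

## 5 Expansion Analysis

This section proves the structural result behind Proposition 1. We work in homogeneous coordinates in $\mathbb R^r$, where a point lies in a halfspace exactly when their inner product is negative. We assume throughout that $r$ exceeds a sufficiently large absolute constant.

### 5.1 Hypercontractive Populations

Let $U$ (users) and $Y$ (items) be finite indexed families in $\mathbb R^r$ with $\langle u,y\rangle\ne0$ for all pairs. Call a pair *incident* if $\langle u,y\rangle<0$.

**Definition 2 (Population).** A population is a distribution $\mu$ on incident pairs. Its marginals are $\nu$ on $U$ and $\pi$ on $Y$, and elements of zero mass are discarded. Its *density* is the probability that a pair drawn from $\nu\times\pi$ is incident. It is *hypercontractive* if

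$$\mu[g(u)h(y)]\le\|g\|_{L^p(\nu)}\|h\|_{L^p(\pi)}\qquad\text{for all }g,h\ge0. \tag{2}$$

Write $\mu_u$ for the conditional distribution of $y$ given $u$. For a distribution $\alpha$ on users, put $\pi_\alpha=\sum_u\alpha(u)\mu_u$. The following consequences of Eq. (2) are of a standard kind [27].

**Lemma 1.** *A hypercontractive population satisfies:*

1. *$\operatorname{Var}_{u\sim\nu}(\mu_u[f])\le\varepsilon^2\pi[f^2]$ for every $f:Y\to\mathbb R$;*
2. *$D(\pi_\alpha\|\pi)\le\varepsilon D(\alpha\|\nu)$ for every $\alpha$;*
3. *$\nu\{u:\mu_u[f]>e^{\varepsilon t}r^{\varepsilon}(\pi[f]+\varepsilon)\}\le e^{-t}$ for every $f:Y\to[0,r]$ and $t\ge0$.*

### 5.2 Excluding Items for a Group of Users

A population is *normalized* if $\|y\|^2=r$ for every item and $\pi[yy^\top]=I$. In that case, call $u$ *typical* if

$$\|\mu_u[y]-\pi[y]\|\le2q/\sqrt r\qquad\text{and}\qquad\|\mu_u[yy^\top]-I\|_F\le2q. \tag{3}$$

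**Lemma 2.** *In a normalized population, let $\alpha$ be a distribution on typical users and let $\beta=\pi_\alpha$. Suppose that:*

- *(a) $\operatorname{Var}_{u\sim\alpha}(\mu_u[f])\le2\varepsilon\beta[f^2]$ for every $f$;*
- *(b) a pair drawn from $\alpha\times\beta$ is incident with probability at most $r^{-2}$.*

*Then some $E\subseteq Y$ satisfies*

$$\big\|\beta[yy^\top\mathbf 1_E]\big\|=\Omega(q^{-9})\qquad\text{and}\qquad\alpha\{u:\mu_u(E)\le r^{-3}\}\ge\exp(-q^{23}).$$

In words, a group of users described by far fewer than $r$ bits avoids a set of items that carries noticeable variance in some direction. The proof uses Eq. (3) to confine the widely varying scales of the inner products to a subspace of dimension $O(q^6)$.

### 5.3 Expansion Bound for Halfspaces

Applying Lemma 2 repeatedly removes more variance than a typical user can lose. This gives the following result.

**Theorem 3.** *Every hypercontractive population in $\mathbb R^r$ has density greater than $\exp(-r^3)$.*

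We use it in the following form, in which $\nu$ and $\pi$ need not be the marginals of $\mu$.

**Lemma 3.** *There are $\xi,\delta_0>0$, depending only on $r$, with the following property. Let $\nu$ and $\pi$ be distributions on $U$ and $Y$ under whose product the incident pairs have mass at most $\delta\le\delta_0$. For every distribution $\mu$ on incident pairs in the support of $\nu\times\pi$, some $A\subseteq U$ and $B\subseteq Y$ satisfy*

$$\mu(A\times B)>\delta^{-\xi}\big(\nu(A)\pi(B)\big)^{1-\varepsilon/2}.$$

## 6 Conclusion

A balanced tree with one leaf per item and small nodes needs a polynomially wide beam for exact inner-product retrieval, regardless of training. With replication, a tree searched by the same procedure beats the classical space–time trade-off in all sufficiently large dimensions, and it yields faster algorithms for basic proximity problems. We have not optimized the exponent $59/60$. It remains open whether a saving of order $1/\sqrt d$ is possible, and what the smallest dimension is in which Eq. (1) can be improved.

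## Appendix A: Proofs of Lemmas, Proposition, and Theorems

The logical order is Lemmas 1 and 2, Theorem 3, Lemma 3, Proposition 1, and Theorem 2. Theorem 1 is independent of these.

### A.1 Proof of Theorem 1

Put $m=\lfloor d/2\rfloor$. We may assume $N\ge2s$, since otherwise the bound is below $1$.

Consider the $N$-element subsets of $[N]^m$ in which every coordinate takes each value exactly once. There are $(N!)^{m-1}\ge(N/e)^{(m-1)N}$ of them. Let $\phi(a)=(\cos(2\pi a/N),\sin(2\pi a/N))$, and embed the point $(a_1,\dots,a_m)$ as $(\phi(a_1),\dots,\phi(a_m))$, padded with a zero if $d$ is odd. User $(i,a)$ has $\phi(a)$ in block $i$ and zeros elsewhere. Its unique best item is the one with $a_i=a$.

Choose the level with $T$ nodes, where $N/(4s)<T\le N/(2s)$. The beams on this level are determined by at most $2N$ bits. Fix these bits, and let $S_{v,i}$ be the set of $a$ for which node $v$ is in the beam of user $(i,a)$. Exactness forces every item below $v$ to lie in the box $\prod_iS_{v,i}$.

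Since $\sum_{v,i}|S_{v,i}|\le mwN$, at least $T/2$ nodes have $\sum_i|S_{v,i}|\le2mwN/T$. By the AM–GM inequality, their boxes together contain at most $zN^m$ points, where $z=(2w)^m/T^{m-1}$. At least $N/2$ items lie in these boxes. Hence the number of corpora served by the fixed bits is at most

$$\binom{\lfloor zN^m\rfloor}{N/2}\binom{N^m}{N/2}\le(2e)^Nz^{N/2}N^{(m-1)N}.$$

Summing over the at most $4^N$ settings gives $8e\sqrt z\ge e^{-(m-1)}$. Since $m\ge2$, we obtain $w\ge T^{1-1/m}/(16e^2)$, and $16e^2<120$. ∎

### A.2 Proof of Proposition 1

If $\mathcal H$ contains only the empty set, take the empty list. Otherwise represent $y\in V$ by $(y,1)\in\mathbb R^r$. Represent $H\in\mathcal H$ by a vector whose inner product is negative on $H$ and positive on $V\setminus H$. This is possible after slightly shifting the boundary of the halfspace. Take $\xi$ and $\delta_0$ from Lemma 3 and put $\Lambda=\delta^{-\xi}$.

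Let $\mu$ be any distribution on incident pairs and $\nu$ any distribution on $\mathcal H$. Let $\bar\nu$ be the average of $\nu$ and the first marginal of $\mu$. Lemma 3, applied to $\bar\nu$ and $\pi$, gives $A$ and $B$ with

$$\mu(A\times B)>\Lambda\zeta^{1-\varepsilon/2},\qquad\zeta=\bar\nu(A)\pi(B)>0.$$

Set $x=\zeta^{1/\sigma}\le\pi(B)$, so that $x^\sigma=\zeta$ and $x^{-\kappa}=\zeta^{-\varepsilon/2}$. Both $\nu(A)$ and $\mu(A\times B)$ are at most $2\bar\nu(A)$. Therefore the branch $(A,B,x)$ satisfies

$$\nu[c]\le3\zeta^{1-\varepsilon/2}<\frac3\Lambda\mu(A\times B),\qquad\max_Hc(H)\le\frac{2\zeta^{1-\varepsilon/2}}{\bar\nu(A)}\le\frac4\Lambda .$$

The first inequality is strict and affine in $(\mu,\nu)$. By compactness, finitely many branches suffice for all $(\mu,\nu)$. The minimax theorem then gives a random branch and a number $\omega\in(0,1]$ such that every incident pair is covered with probability at least $\omega$, and every $H$ has expected cost at most $3\omega/\Lambda$.

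Put $L=\log(4|\mathcal H||V|)$ and draw $\lceil L/\omega\rceil\le2L/\omega$ independent branches. The probability that some incident pair is uncovered is at most $1/4$.

For fixed $H$, the variables $\Lambda c(H)/4$ lie in $[0,1]$, and their sum $Z$ has mean at most $3L/2$. Thus $\mathbb E e^Z\le e^{(e-1)3L/2}\le e^{3L}$ and $\Pr(Z>4L)\le e^{-L}$. By a union bound, both required properties hold with probability at least $1/2$. ∎

### A.3 Proof of Theorem 2

*The set $H(u)$ belongs to $\mathcal H$.* Suppose a listed vertex of some class lies in $H(u)$. The simplex of that class then contains a point of preference above $\tau$. It also contains a representative of preference at most $\tau$. So the hyperplane $\langle u,\cdot\rangle=\tau$ crosses it. By Lemma 6 this happens for $O(t^{1-1/d})$ of the at least $t/3$ classes. Hence $\pi(H(u))\le\delta$ for a suitable $C_d$.

*Choice of constants.* We have $|V|\le vt$, and Sauer's lemma gives $|\mathcal H|\le(|V|+1)^{d+1}$. The cost in Proposition 1 is therefore $O(t^{-\xi/d}\log t)$. Fix $t$ so that $\delta\le\delta_0$ and this cost is at most $1/(10v)$. Every branch then has $x^{1+\sigma}\le\pi(B)x^\sigma\le1/10$, so $x\le1/2$.

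Only finitely many set systems $(V,\mathcal H)$ can occur, up to isomorphism. Fix one list of branches for each, giving a finite table that depends only on $d$ and $\sigma$. Choose $n_0\ge2t$ so that $xn_0\ge1$ for every branch in the table. The tree has bounded branching and height $O(\log N)$, and a node with $n$ items is processed in time $O(n)$.

*Correctness.* Consider an open node that holds the best item $y^*$. If the node has at most $n_0$ items, or if $y^*$ is a representative, then $y^*$ is one of its leaves. Otherwise $\langle u,y^*\rangle>\tau$, so some vertex $y$ of the polytope of its class lies in $H(u)$. Some branch covers $(H(u),y)$. The children of that branch are open, and one of them holds $y^*$. By induction, $y^*$ is a leaf of an open node.

*Cost.* We have $|X(B)|\le2\lceil n/t\rceil|B|\le2v\pi(B)n$. A branch therefore creates at most $4v\pi(B)/x+1\le5v\pi(B)/x$ children. Writing $n_j$ for the sizes of the internal children, the cost bound gives

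$$\sum_jn_j^{1+\sigma}\le\tfrac12n^{1+\sigma},\qquad\sum_{j\text{ open}}n_j^{1-\kappa}\le\tfrac12n^{1-\kappa}.$$

Sum these inequalities over the levels. The sizes of all internal nodes add up to at most $2N^{1+\sigma}$, which bounds the space and construction time. At most $2N^{1-\kappa}$ nodes are open, so the stated beam retains all of them. Discarding nodes of score $0$, the search takes time $O(N^{1-\kappa})$. ∎

### A.4 Proofs of Corollaries 1 and 2

For Corollary 1, sample $n=\lceil N/k\rceil$ items with replacement. An item of rank $j\le k$ is the best sampled item with probability

$$\Big(1-\frac{j-1}N\Big)^n-\Big(1-\frac jN\Big)^n\ge\frac nN\Big(1-\frac kN\Big)^{n-1}\ge\frac1{4k}.$$

This event depends only on the item and the set of better items. By Sauer's lemma there are at most $N(N+1)^{d+1}$ such pairs. Hence some collection of $O(k\log N)$ samples makes every top-$k$ item of every user the best item of at least one sample. Build RTR on each sample, join the trees under one root, and apply Theorem 2.

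For Corollary 2, minimizing $\|x-y\|^2$ over $y$ is the same as maximizing $\langle(2x,-1),(y,\|y\|^2)\rangle$. Negating the query gives the farthest neighbor. Apply Theorem 2 in dimension $d+1$, where $\kappa\ge2\sigma/d^{0.99}$ for large $d$.

Taking $\sigma=1/2$ and making at most $N$ queries solves the closest pair and diameter problems. Finally, an $O(N^a)$ algorithm for bichromatic closest pairs with $a>1$ gives an $O(N^a)$ algorithm for Euclidean minimum spanning trees in the same fixed dimension [11]. ∎

### A.5 Proof of Lemma 1

For part 1, insert $g=1+ta$ and $h=1+tb$ into Eq. (2), where $a$ and $b$ have mean zero. Comparing terms of order $t^2$ gives $\mu[ab]\le\frac\varepsilon2(\nu[a^2]+\pi[b^2])$. Now take $b=f-\pi[f]$ and $a(u)=\mu_u[b]/\varepsilon$.

For part 2, take $g=(\alpha/\nu)^{1/p}$ and $h=(\pi_\alpha/\pi)^{1/p}$. Jensen's inequality under the distribution $\alpha(u)\mu_u(y)$ gives

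$$0\ge\log\mu[gh]\ge\frac{D(\alpha\|\nu)+D(\pi_\alpha\|\pi)}p-D(\alpha\|\nu).$$

For part 3, Young's inequality gives $\|f\|_{L^p(\pi)}\le(r^\varepsilon\pi[f])^{1/p}\le r^\varepsilon(\pi[f]+\varepsilon)$. Let $A$ be the set in question. Eq. (2) with $g=\mathbf 1_A$ and $h=f$ yields $\nu(A)e^{\varepsilon t}\le\nu(A)^{1/p}$. Hence $\nu(A)\le e^{-pt}\le e^{-t}$. ∎

### A.6 Proof of Lemma 2

All users in this proof lie in the support of $\alpha$. Put $\lambda=q^6/r$ and $\Sigma=\beta[yy^\top]$. Let $n_u$ be the $\beta$-mass of the items incident to $u$. Eq. (3), convexity and assumption (b) give

$$\|\Sigma-I\|_F\le2q,\qquad\|\Sigma\|\le3q,\qquad\|\beta[y]-\mu_u[y]\|\le4q/\sqrt r,\qquad\alpha[n_u]\le r^{-2}. \tag{4}$$

**Step 1: scaling and decomposition.** Over positive functions $g$, minimize

$$\mathbb E_{y\sim\beta}\log\big(1+\mathbb E_{u\sim\alpha}\,g(u)|\langle u,y\rangle|\big)-\lambda\,\alpha[\log g].$$

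No inner product vanishes and $0<\lambda<1$. The objective therefore tends to infinity when $\max g\to\infty$ or $\min g\to0$, so a minimizer exists. Define

$$h(y)=\frac1{1+\mathbb E_{u\sim\alpha}\,g(u)|\langle u,y\rangle|},\qquad\tilde u=g(u)u,\qquad W_u(y)=h(y)\langle\tilde u,y\rangle .$$

Stationarity and the definition of $h$ give

$$\beta[|W_u|]=\lambda,\qquad\mathbb E_{u\sim\alpha}|W_u(y)|=1-h(y),\qquad\beta[1-h]=\lambda. \tag{5}$$

Let $M_u=\beta[|W_u|yy^\top]$, $\psi_u=\|M_u\|$ and $\Psi=\alpha[\psi_u]$. Then $\psi_u\le\operatorname{tr}M_u=q^6$. Put

$$S=\beta[h\,yy^\top]=\Sigma-\alpha[M_u].$$

By Eq. (4), $\Sigma$ has at most $16q^2$ eigenvalues below $1/2$. The matrix $\alpha[M_u]$ has at most $4q^6$ eigenvalues above $1/4$, and none if $\Psi\le1/4$. Hence $S$ has at most $K$ eigenvalues below $1/4$, where

$$K=16q^2\ \text{ if }\Psi\le1/4,\qquad K=5q^6\ \text{ otherwise}.$$

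Let $v_u$ be the projection of $\tilde u$ onto the eigenspaces of $S$ with eigenvalue at least $1/4$. Since $S\tilde u=\beta[W_u\,y]$, Cauchy–Schwarz gives $\|S\tilde u\|^2\le\lambda\psi_u$. Thus

$$\|v_u\|^2\le16\lambda\psi_u,\qquad|\langle v_u,y\rangle|\le\sqrt r\,\|v_u\|\le4q^3\sqrt{\psi_u}. \tag{6}$$

The functions $u\mapsto h(y)\langle\tilde u-v_u,y\rangle$, for $y\in Y$, span a space of dimension at most $K$. Lemma 5 and Eq. (5) give vectors $a(u)$ and $b(y)$ with

$$W_u(y)=\langle a(u),b(y)\rangle+h(y)\langle v_u,y\rangle, \tag{7}$$

$$\alpha[\|a\|]\le K,\qquad\|b(y)\|\le1-h(y)+\mathbb E_{u\sim\alpha}|\langle v_u,y\rangle|\le J:=1+4q^3\sqrt\Psi . \tag{8}$$

**Step 2: $\Psi\ge10^{-4}q^{-6}$.** Suppose not, so that $K=16q^2$. By Markov's inequality, the set

$$G=\{u:\|a(u)\|\le4K,\ \psi_u\le4\cdot10^{-4}q^{-6}\}$$

has $\alpha(G)\ge1/2$. For $u\in G$, Eqs. (6)–(8) give $\sqrt r\|v_u\|\le0.08$ and $|W_u|=O(q^2)$.

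Write $\Delta_uf=\beta[f]-\mu_u[f]$. The function $W_u$ is negative exactly on the items incident to $u$, and $\mu_u$ is supported on those items. So $\Delta_uW_u\ge\lambda-O(q^2)n_u$ on $G$, and

$$\alpha[\mathbf 1_G\,\Delta_uW_u]\ge\lambda/2-O(q^2r^{-2}). \tag{9}$$

On the other hand, write $W_u=\langle a(u),b\rangle+\langle v_u,y\rangle-(1-h)\langle v_u,y\rangle$. We bound the contribution of each term to the left side of Eq. (9).

- Eqs. (4)–(6) and (8) give $\beta[\|b\|^2]\le2\lambda+96q\lambda\Psi=O(\lambda)$. Apply assumption (a) to each coordinate of $b$. The first term contributes at most $4K\sqrt{2\varepsilon\beta[\|b\|^2]}=O(q^{-1/2}\lambda)$.
- By Eq. (4), the second term contributes at most $0.32\,q/r=O(q^{-5}\lambda)$.
- The third term contributes at most $0.08\,(\beta[1-h]+\mathbb E_{u\sim\alpha}\mu_u[1-h])=0.16\lambda$.

For large $r$ these bounds contradict Eq. (9).

**Step 3: many users have a large margin.** The users with $\psi_u<\frac\Psi4(1+\|a(u)\|/K)$ contribute at most $\Psi/2$ to $\alpha[\psi_u]$. Since $\psi_u\le q^6$, the remaining users have mass at least $\Psi/(2q^6)=\Omega(q^{-12})$. The users with $n_u>r^{-3/2}$ have mass at most $r^{-1/2}=q^{-30}$. Hence

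$$G'=\Big\{u:\psi_u\ge\tfrac\Psi4\big(1+\|a(u)\|/K\big),\ n_u\le r^{-3/2}\Big\}$$

has $\alpha(G')\ge q^{-13}$.

By Eq. (7), $W_u(y)$ is the inner product of

$$\hat a(u)=\big(Ja(u),\ \sqrt r\,v_u\big)\qquad\text{and}\qquad\hat b(y)=\big(b(y)/J,\ h(y)y/\sqrt r\big),$$

and $\|\hat b(y)\|\le\sqrt2$. Step 2 gives $J=O(q^3\sqrt\Psi)$. It also gives $K/\sqrt\Psi=O(q^6)$ in both cases of the definition of $K$. For $u\in G'$ we have $\|a(u)\|\le4K\psi_u/\Psi$ and $\sqrt{\psi_u}\le2\psi_u/\sqrt\Psi$. Therefore

$$\|\hat a(u)\|\le J\|a(u)\|+4q^3\sqrt{\psi_u}=O(q^9\psi_u).$$

Put $c_u(y)=W_u(y)/(\sqrt2\,\|\hat a(u)\|)$. After adding one padding coordinate, $c_u(y)$ is the inner product of a unit vector depending only on $u$ and a unit vector depending only on $y$. For a unit top eigenvector $z_u$ of $M_u$,

$$\beta\big[|c_u|\langle z_u,y\rangle^2\big]=\frac{\psi_u}{\sqrt2\,\|\hat a(u)\|}=\Omega(q^{-9}).$$

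Items with $|c_u|<q^{-11}$ contribute at most $3q^{-10}$ to this expectation. Items with $c_u<0$ contribute at most $rn_u\le q^{-30}$. Since $|c_u|\le1$, the set $Y_u=\{y:c_u(y)\ge q^{-11}\}$ satisfies

$$\beta\big[\langle z_u,y\rangle^2\mathbf 1_{Y_u}\big]=\Omega(q^{-9})\qquad(u\in G'). \tag{10}$$

**Step 4: rounding.** Draw $m=\lceil q^{23}\rceil$ independent random hyperplanes through the origin, and give each of these unit vectors its string of signs. Unit vectors with inner product $c$ agree in each position with probability $\frac12+\frac{\arcsin c}{\pi}$ [26]. Let $E_u$ be the set of items whose string agrees with that of $u$ in at least a $\frac12+q^{-11}/8$ fraction of the positions.

By Hoeffding's inequality, an item of $Y_u$ falls outside $E_u$ with probability at most $e^{-q/32}\le r^{-4}$. An incident item falls inside $E_u$ with probability at most $r^{-4}$ as well. By Markov's inequality, each $u\in G'$ has both of the following properties with probability at least $1/2$:

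- $\mu_u(E_u)\le r^{-3}$;
- $E_u$ contains at least half of the weight in Eq. (10).

Fix hyperplanes for which these users have mass at least $q^{-13}/2$. Among them, those with the most frequent string have mass at least $q^{-13}2^{-m-1}\ge\exp(-q^{23})$. They share the same set $E_u$, which is the required $E$. ∎

### A.7 Proof of Theorem 3

Suppose that a hypercontractive population has density at most $\exp(-r^3)$.

**Normalization.** Replace every item by $2r$ slightly perturbed copies that share its mass equally. Choose the copies so that all signs are preserved and any $r$ items are linearly independent. The density is unchanged, and Eq. (2) persists by Jensen's inequality.

Apply the linear map of Lemma 4 to the items and its inverse transpose to the users, then rescale the items. All signs are preserved, and the population is now normalized. Lemma 1(1), applied to each coordinate, gives

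$$\mathbb E_{u\sim\nu}\|\mu_u[y]-\pi[y]\|^2\le q^2/r,\qquad\mathbb E_{u\sim\nu}\|\mu_u[yy^\top]-I\|_F^2\le q^2 .$$

So the set $U_0$ of typical users has $\nu(U_0)\ge1/2$.

**A potential.** Define $\Phi(\alpha)=D(\pi_\alpha\|\pi)-2\varepsilon D(\alpha\|\nu)$. Lemma 1(2) gives

$$\Phi(\alpha)\le-\varepsilon D(\alpha\|\nu). \tag{11}$$

Let $\alpha$ maximize $\Phi$ among the distributions supported on a given set, and let $\alpha'$ be supported within the support of $\alpha$. Then

$$\Phi(\alpha')-\Phi(\alpha)=D(\pi_{\alpha'}\|\pi_\alpha)-2\varepsilon D(\alpha'\|\alpha). \tag{12}$$

Indeed, the two sides differ by a linear function of $\alpha'-\alpha$, which vanishes by first-order optimality.

The left side of Eq. (12) is nonpositive. Take $\alpha'=(1+ta)\alpha$ with $\alpha[a]=0$, and let $t\to0$. Under the distribution $\alpha(u)\mu_u(y)$, this shows that conditional expectation given $y$ has squared $L^2$ operator norm at most $2\varepsilon$ on mean-zero functions of $u$. Its adjoint has the same norm. Hence every such maximizer satisfies assumption (a) of Lemma 2.

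**Iteration.** Let $T=\lceil q^{23}\rceil$. We construct sets $U_0\supseteq\dots\supseteq U_T$ such that a maximizer $\alpha_s$ of $\Phi$ on $U_s$ satisfies

$$\Phi(\alpha_s)\ge-2\varepsilon(\log2+sq^{23}). \tag{13}$$

For $s=0$ this follows by evaluating $\Phi$ at $\nu(\cdot\mid U_0)$. Whenever Eq. (13) holds, Eq. (11) and Lemma 1(2) give, with $\beta_s=\pi_{\alpha_s}$,

$$D(\alpha_s\|\nu)\le3q^{46},\qquad D(\alpha_s\times\beta_s\,\|\,\nu\times\pi)\le4q^{46}. \tag{14}$$

By Lemma 7, incident pairs have mass at most $5q^{46}/r^3\le r^{-2}$ under $\alpha_s\times\beta_s$. So Lemma 2 applies and provides a set $E_s$. Put

$$U_{s+1}=\{u\in U_s:\mu_u(E_s)\le r^{-3}\}.$$

Then $\alpha_s(U_{s+1})\ge\exp(-q^{23})$. Eq. (12) with $\alpha'=\alpha_s(\cdot\mid U_{s+1})$ proves Eq. (13) for $s+1$.

**Transfer from $\beta_s$ to $\pi$.** For $s<T$, let $F_s=E_s\setminus\bigcup_{i<s}E_i$. Each earlier $E_i$ has $\beta_s$-mass at most $r^{-3}$, so removing these sets costs at most $Tr^{-2}$ in operator norm. Hence, for some unit vector $z$, the function $f=\langle z,y\rangle^2\mathbf 1_{F_s}$ has $\beta_s[f]=\Omega(q^{-9})$.

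Apply Lemma 1(3) with $t=1/\varepsilon=q^{59}$. It gives $\mu_u[f]\le3(\pi[f]+\varepsilon)$ outside a set of $\nu$-mass at most $\exp(-q^{59})$. By Eq. (14) and Lemma 7, that set has $\alpha_s$-mass $O(q^{-13})$. Every typical user has $\mu_u[f]\le3q$, so

$$\beta_s[f]\le3(\pi[f]+\varepsilon)+O(q^{-12}).$$

Thus $\pi[f]\ge q^{-10}$ for large $r$. Taking a unit top eigenvector $z_s$ of $\pi[yy^\top\mathbf 1_{F_s}]$, we obtain

$$\pi[yy^\top\mathbf 1_{F_s}]\succeq q^{-10}z_sz_s^\top. \tag{15}$$

**Contradiction.** Let $Z=\sum_{s<T}z_sz_s^\top$. Then $\operatorname{tr}Z=T$ and $\|Z\|_F^2\ge T$. Define

$$f(y)=\frac{y^\top Zy}T\,\mathbf 1\Big[y\notin\bigcup_{s<T}F_s\Big]\in[0,r],\qquad\eta=\frac{q^{-10}\|Z\|_F^2}T\ge q^{-10}.$$

The sets $F_s$ are disjoint, so Eq. (15) gives $\pi[f]\le1-\eta$.

Since $\alpha_T$ is supported on $U_T$, Eq. (14) gives $\nu(U_T)\ge\exp(-3q^{46})$. By Lemma 1(3) with $t=4q^{46}$, some $u\in U_T$ therefore has

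$$\mu_u[f]\le1-\eta+O(q^{-13}).$$

For this user, the omitted sets contribute at most $Tr^{-2}$ to $\mu_u[y^\top Zy]/T$. Hence $\operatorname{tr}\big(Z(I-\mu_u[yy^\top])\big)\ge T\eta/2$. Cauchy–Schwarz now gives

$$\|I-\mu_u[yy^\top]\|_F\ge\tfrac12q^{-10}\|Z\|_F\ge\tfrac12q^{3/2}>2q .$$

This contradicts the typicality of $u$. ∎

### A.8 Proof of Lemma 3

Maximize $\mu[gh]$ over $g,h\ge0$ with $\|g\|_{L^p(\nu)}=\|h\|_{L^p(\pi)}=1$. The maximum $Z$ is attained and is at least $1$. Define

$$\mu'=gh\mu/Z,\qquad\nu'=g^p\nu,\qquad\pi'=h^p\pi .$$

Maximality says that $(\mu',\nu',\pi')$ satisfies Eq. (2). Differentiating this inequality at the constant functions, where equality holds, shows that $\nu'$ and $\pi'$ are the marginals of $\mu'$. So $\mu'$ is a hypercontractive population. For every $L>0$, Theorem 3 gives

$$e^{-r^3}<L^{2p}\delta+\nu'(g>L)+\pi'(h>L). \tag{16}$$

Put $\theta=p(1-\varepsilon/2)>1$ and $\xi=(\theta-1)/(8p)$. Suppose that no rectangle satisfies the claimed inequality. Integrating over level sets and using Markov's inequality, we get

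$$\nu'(g>L)\le\mu[g\mathbf 1_{g>L}\,h]\le\delta^{-\xi}\int_0^\infty\max(s,L)^{-\theta}ds\int_0^\infty\max(t,1)^{-\theta}dt=O_r\big(\delta^{-\xi}L^{1-\theta}\big).$$

The same bound holds for $\pi'(h>L)$. With $L=\delta^{-1/(4p)}$, the right side of Eq. (16) is at most $\delta^{1/2}+O_r(\delta^\xi)$. This is a contradiction once $\delta_0$ is small enough. ∎

## Appendix B: Auxiliary Lemmas

**Lemma 4** (Forster [21]; weighted form by Barthe [22]). *Let $\pi$ be a finitely supported distribution on $\mathbb R^r$ whose atoms all have mass below $1/r$. Suppose that any $r$ of its atoms are linearly independent. Then some invertible matrix $Q$ satisfies $\pi\big[(Qy)(Qy)^\top/\|Qy\|^2\big]=I/r$.*

**Lemma 5** (Lewis [24]). *Every $K$-dimensional space of functions on a finite probability space has a basis $a=(a_1,\dots,a_K)$ with $\mathbb E[aa^\top/\|a\|]=I$, where $0/0=0$.*

Taking traces gives $\mathbb E\|a\|=K$. Moreover, $\|b\|^2=\mathbb E[\langle a,b\rangle^2/\|a\|]\le\|b\|\,\mathbb E|\langle a,b\rangle|$. So every function $f=\langle a,b\rangle$ in the space has $\|b\|\le\mathbb E|f|$.

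**Lemma 6** (Matoušek [14]). *Let $d\ge2$ and $2\le s<n$. Every set of $n$ points in $\mathbb R^d$ can be partitioned into classes of size in $[s,2s)$, each contained in a relatively open simplex, so that every hyperplane crosses $O_d((n/s)^{1-1/d})$ of the simplices. The simplices may be unbounded or lower-dimensional. A hyperplane crosses a simplex if it meets it without containing it. When $n/s$ is bounded by a constant, the partition can be computed deterministically in time $O(n)$.*

**Lemma 7.** *For distributions $P,Q$ and an event $S$ with $Q(S)\le e^{-t}$, where $t>0$, we have $P(S)\le(D(P\|Q)+\log2)/t$.*

This follows from the data processing inequality applied to the indicator of $S$.
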